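# A short proof of Ohtaki's limit theorems for covariance estimators in multivariate nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $p$ responses be observed at nonrandom design points $x_1,\dots,x_n$ according to

$$y_i=\eta(x_i)+\varepsilon_i, \tag{1.1}$$

where $\eta$ is unknown and the errors are independent and identically distributed with mean $0$ and covariance matrix $\Sigma=[\sigma_{jk}]$. Taking $y_i'$, $\eta(x_i)'$ and $\varepsilon_i'$ as the rows of three $n\times p$ matrices, we write

$$Y=H+E. \tag{1.2}$$

One can estimate $\Sigma$ without fitting $\eta$, by comparing each observation with its neighbors. For $p=1$ this was done by Rice [9] and Gasser et al. [5]. Ohtaki [8] defined a general class of such estimators $\hat\Sigma$ for arbitrary $p$. Under conditions on the design and the bias, recalled below, he proved that $\hat\Sigma$ is asymptotically normal when the errors are normal [8, Theorem 5.2]. We take this as his main theorem. It is accompanied by a consistency theorem for errors with finite fourth moments [8, Theorem 5.1] and by a goodness-of-fit theorem for normal errors [8, Theorem 7.1]. A related univariate test was later studied by Dette [3].

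In this paper all three theorems are proved from two short lemmas. We write $\hat\Sigma=Y'BY$, with $B$ non-negative definite of trace one, and control every remainder by the single number

$$\rho=(\text{largest eigenvalue of }B)+\operatorname{tr}(H'BH).$$

Up to $O_P(\rho)$, the estimator equals $E'BE$. Under the null hypothesis, and to the same accuracy, the least squares estimator equals $E'E/n$. The two normal limits then concern only the matrices $B$ and $n^{-1}I-B$, whose eigenvalues are read off from one another. The design matrix of the tested model drops out.

The only earlier proofs of these theorems known to us are those in [8]. They use a general covariance formula for quadratic forms, three separate estimates of the bias, and two expansions of the logarithm of a characteristic function. The proof for the test also analyzes a new quadratic form which mixes $B$ with the least squares projection, under a convergence assumption on the design matrix. One can shorten those proofs by quoting a limit theorem for Gaussian quadratic forms (see, e.g., Viitasaari [10, Corollary 2.1], Cai et al. [2, Lemma 3.1]), but this replaces only the two expansions. Here the covariance formula, the mixed form and the convergence assumption are removed as well, the bias is estimated once, and the limit theorem is proved directly. The only limit theorems we quote are those of Lévy and Slutsky.

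The tools are classical, and our contribution is the reduction just described. Lemma 3.2 is known. Its proof combines diagonalization, also used in [8], with the textbook argument for weighted sums (see Hájek and Šidák [6], Billingsley [1, Section 27]). Comparing two variance estimators in a common eigenbasis goes back to von Neumann [7], and treating the regressors as a perturbation of fixed rank goes back to Durbin and Watson [4].

Section 2 defines the estimators. Section 3 proves consistency and asymptotic normality. Section 4 treats the test, under assumptions strictly weaker than those of [8].

## 2. The estimators

Throughout, $p$ and the distribution of the errors are fixed and $n\to\infty$. The design points, neighborhoods and weights are nonrandom and may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\mathbb E$ for expectation, and $\Rightarrow$ for convergence in distribution.

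Let $K\subset\{1,\dots,n\}$ have $n_K\ge1$ elements. For each $i\in K$, the observation $y_i$ is predicted by $Y'w_i$, where $w_i\in\mathbb R^n$ is supported on a set of $n_i$ indices not containing $i$. With $\delta_i$ the $i$th unit vector, put

$$h_i=w_i-\delta_i,\qquad c_i^2=\|h_i\|^{-2}=(1+\|w_i\|^2)^{-1},\qquad V=\sum_{i\in K}c_i^4\,h_ih_i'.$$

The estimator of [8] is

$$\hat\Sigma=Y'BY,\qquad B=V/\operatorname{tr}V. \tag{2.1}$$

Its effective degrees of freedom and the total squared bias of the predictors are

$$\nu=\frac{(\operatorname{tr}V)^2}{\operatorname{tr}V^2}=\frac1{\operatorname{tr}B^2},\qquad S=\sum_{i\in K}\|H'h_i\|^2 .$$

In the notation of [8], $S=\sum_{i\in K}\xi_i'\xi_i$. The definition of $V$ gives

$$\operatorname{tr}V=\sum_{i\in K}c_i^2,\qquad \operatorname{tr}V^2\ge\sum_{i\in K}c_i^4,\qquad \operatorname{tr}(H'VH)\le S. \tag{2.2}$$

For the second relation, keep the terms $i=j$ in $\operatorname{tr}V^2=\sum_{i,j}c_i^4c_j^4(h_i'h_j)^2$. For the third, use $c_i^2\le1$.

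Let $a_1\ge\dots\ge a_n\ge0$ be the eigenvalues of $B$, and set

$$b=\operatorname{tr}(H'BH),\qquad \rho=a_1+b.$$

Since $\sum_\alpha a_\alpha=1$ and $\sum_\alpha a_\alpha^2=\nu^{-1}$, we have

$$n^{-1}\le a_1\le 1,\qquad a_1^2\le\nu^{-1}\le a_1. \tag{2.3}$$

## 3. Asymptotic properties

We list the conditions of [8] with their original numbers.

**Condition 1.** $\nu\to\infty$.

**Condition 2.** $\max_{i\in K}n_i\|w_i\|^2\le G$ for a constant $G$.

**Condition 3.** The errors have finite fourth moments.

**Condition 3′.** The errors have the distribution $N_p(0,\Sigma)$.

**Condition 4.** The largest eigenvalue of $V$ satisfies $\lambda_1(V)=o(n_K^{1/2})$.

Condition 2 gives $c_i^2\ge(1+G)^{-1}$. By (2.2) and (2.3), it therefore implies

$$\rho\le\nu^{-1/2}+(1+G)\frac{S}{n_K} \tag{3.1}$$

and

$$\nu^{1/2}\rho=\frac{\lambda_1(V)+\operatorname{tr}(H'VH)}{(\operatorname{tr}V^2)^{1/2}}\le(1+G)\,\frac{\lambda_1(V)+S}{n_K^{1/2}}. \tag{3.2}$$

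We shall state each theorem in terms of $\rho$, and recover the statement in [8] from (3.1) or (3.2). The first lemma removes the regression function and needs none of the conditions.

**Lemma 3.1.** *In the model (1.2), $\hat\Sigma=E'BE+O_P(\rho)$.*

**Proof.** We have $\hat\Sigma-E'BE=H'BH+H'BE+(H'BE)'$. The first term is non-negative definite, so its norm is at most its trace $b\le\rho$. Since $\mathbb E[EE']=(\operatorname{tr}\Sigma)I_n$ and $a_1B-B^2$ is non-negative definite,

$$\mathbb E\|H'BE\|^2=\operatorname{tr}(H'B^2H)\operatorname{tr}\Sigma\le a_1b\operatorname{tr}\Sigma\le\rho^2\operatorname{tr}\Sigma.$$

Markov's inequality gives the assertion. ∎

**Theorem 3.1.** *Suppose that Condition 3 holds and $\rho\to0$. Then $\hat\Sigma\to\Sigma$ in probability.*

**Proof.** Fix $v\in\mathbb R^p$ and let $s_\alpha=v'\varepsilon_\alpha$. Since $\operatorname{tr}B=1$,

$$v'(E'BE-\Sigma)v=\sum_\alpha B_{\alpha\alpha}(s_\alpha^2-\mathbb Es_\alpha^2)+2\sum_{\alpha<\beta}B_{\alpha\beta}s_\alpha s_\beta .$$

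The summands are centered and uncorrelated. The second moment of the sum is thus at most $2(\mathbb Es_1^4)\operatorname{tr}B^2\le2(\mathbb Es_1^4)\rho\to0$. As $v$ is arbitrary, the symmetric matrix $E'BE-\Sigma$ tends to $0$ in probability. Now apply Lemma 3.1. ∎

**Corollary 3.1** ([8, Theorem 5.1]). *If Conditions 1, 2 and 3 hold and $S=o(n_K)$, then $\hat\Sigma$ is consistent.*

**Proof.** By (3.1), $\rho\to0$. ∎

Assume from now on that the errors are normal. Let $Z=[z_{jk}]$ be a symmetric random matrix whose entries are jointly normal, with mean $0$ and with the same covariances as the entries of $\varepsilon_1\varepsilon_1'$. By the formula for normal fourth moments,

$$\mathbb E[z_{jk}z_{lm}]=\sigma_{jl}\sigma_{km}+\sigma_{jm}\sigma_{kl}. \tag{3.3}$$

**Lemma 3.2.** *Suppose that Condition 3′ holds. For each $n$, let $M$ be a nonrandom symmetric $n\times n$ matrix with eigenvalues $t_1,\dots,t_n$. If $\sum_\alpha t_\alpha^2\to1$ and $\max_\alpha|t_\alpha|\to0$, then*

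$$E'ME-(\operatorname{tr}M)\Sigma\Rightarrow Z.$$

**Proof.** The distribution of $E$ is unchanged by multiplication on the left by an orthogonal matrix. We may therefore take $M$ diagonal, so that the left side is $D=\sum_\alpha t_\alpha(\varepsilon_\alpha\varepsilon_\alpha'-\Sigma)$.

Fix a symmetric $p\times p$ matrix $A$. Let $\varphi$ and $\psi$ be the characteristic functions of $\operatorname{tr}\{A(\varepsilon_1\varepsilon_1'-\Sigma)\}$ and $\operatorname{tr}(AZ)$. These two variables have the same mean and variance, so $\varphi(t)-\psi(t)=o(t^2)$ as $t\to0$. Since $|\varphi|,|\psi|\le1$, exchanging one factor at a time gives

$$\Big|\prod_\alpha\varphi(t_\alpha)-\prod_\alpha\psi(t_\alpha)\Big|\le\sum_\alpha|\varphi(t_\alpha)-\psi(t_\alpha)|=o(1)\sum_\alpha t_\alpha^2\to0 .$$

The first product is $\mathbb Ee^{i\operatorname{tr}(AD)}$. By normality the second is $\psi\big((\sum_\alpha t_\alpha^2)^{1/2}\big)$, which tends to $\psi(1)=\mathbb Ee^{i\operatorname{tr}(AZ)}$. Lévy's continuity theorem gives $D\Rightarrow Z$. ∎

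**Theorem 3.2.** *Suppose that Condition 3′ holds and $\nu^{1/2}\rho\to0$. Then $\nu^{1/2}(\hat\Sigma-\Sigma)\Rightarrow Z$.*

**Proof.** Take $M=\nu^{1/2}B$. Then $\operatorname{tr}M^2=1$, and the eigenvalues of $M$ lie in $[0,\nu^{1/2}\rho]$. By Lemmas 3.1 and 3.2,

$$\nu^{1/2}(\hat\Sigma-\Sigma)=E'ME-(\operatorname{tr}M)\Sigma+O_P(\nu^{1/2}\rho)\Rightarrow Z.\qquad∎$$

**Corollary 3.2** ([8, Theorem 5.2]). *If Conditions 2, 3′ and 4 hold and $S=o(n_K^{1/2})$, then $\nu^{1/2}(\hat\Sigma-\Sigma)$ is asymptotically normal with mean $0$ and covariances (3.3).*

**Proof.** By (3.2), $\nu^{1/2}\rho\to0$. ∎

**Remark 3.1.** The statement in [8] also assumes Condition 1. This follows from the other assumptions, because $\nu^{-1/2}\le\nu^{1/2}\rho$ by (2.3).

## 4. Testing goodness of fit

Let $X_f$ be a known $n\times r$ matrix of rank $r$, with $r$ fixed, and consider the hypothesis

$$H_f:\quad H=X_f\Theta\quad\text{for a fixed }r\times p\text{ matrix }\Theta.$$

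Let $P$ be the orthogonal projection onto the column space of $X_f$. The least squares estimator of $\Sigma$ is $\hat\Sigma_f=Y'(I_n-P)Y/(n-r)$. For $\nu<n-r$, the test statistic of [8] is

$$T_f=\Big(\frac{\gamma}{2p}\Big)^{1/2}\big\{\operatorname{tr}(\hat\Sigma_f\hat\Sigma^{-1})-p\big\},\qquad \gamma=\Big(\frac1\nu-\frac1{n-r}\Big)^{-1}. \tag{4.1}$$

As in [8], the test requires $\Sigma$ to be nonsingular. On the event that $\hat\Sigma$ is singular, $T_f$ may be given any value.

**Theorem 4.1.** *Suppose that Condition 3′ holds with $\Sigma$ nonsingular, that $\nu<n-r$ for large $n$, and that $\gamma^{1/2}\rho\to0$. Then, under $H_f$,*

$$\gamma^{1/2}(\hat\Sigma_f-\hat\Sigma)\Rightarrow Z\qquad\text{and}\qquad T_f\Rightarrow N(0,1).$$

**Proof.** Under $H_f$ we have $(I_n-P)H=0$, and so

$$\hat\Sigma_f-\frac1nE'E=\frac1{n-r}\Big\{\frac rnE'E-E'PE\Big\}.$$

Both matrices in the braces are non-negative definite with expectation $r\Sigma$, so the right side is $O_P(n^{-1})$. Since $n^{-1}\le\rho$, Lemma 3.1 gives

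$$\gamma^{1/2}(\hat\Sigma_f-\hat\Sigma)=E'ME+O_P(\gamma^{1/2}\rho),\qquad M=\gamma^{1/2}(n^{-1}I_n-B).$$

The eigenvalues of $M$ are $t_\alpha=\gamma^{1/2}(n^{-1}-a_\alpha)$, and their sum is $0$. Both $n^{-1}$ and $a_\alpha$ lie in $[0,\rho]$, so $\max_\alpha|t_\alpha|\le\gamma^{1/2}\rho\to0$. Moreover, since $\gamma/n^2\le\gamma\rho^2\to0$,

$$\sum_\alpha t_\alpha^2=\gamma\Big(\frac1\nu-\frac1n\Big)=1+\frac{\gamma r}{n(n-r)}\to1 .$$

The first assertion now follows from Lemma 3.2.

As $\gamma\ge\nu\ge1$, we have $\rho\to0$, and $\hat\Sigma\to\Sigma$ in probability by Theorem 3.1. Thus $\hat\Sigma$ is nonsingular with probability tending to one, and Slutsky's theorem gives

$$T_f=(2p)^{-1/2}\operatorname{tr}\big\{\gamma^{1/2}(\hat\Sigma_f-\hat\Sigma)\hat\Sigma^{-1}\big\}\Rightarrow(2p)^{-1/2}\operatorname{tr}(Z\Sigma^{-1}).$$

By the definition of $Z$, the centered normal variable $\operatorname{tr}(Z\Sigma^{-1})$ has the variance of $\varepsilon_1'\Sigma^{-1}\varepsilon_1\sim\chi_p^2$, which is $2p$. ∎

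**Corollary 4.1** ([8, Theorem 7.1]). *Suppose that Conditions 2, 3′ and 4 hold with $\Sigma$ nonsingular, and that*

$$\limsup_{n\to\infty}\frac{\nu}{n-r}<1,\qquad \sum_{i\in K}\|X_f'h_i\|^2=o(n_K^{1/2}). \tag{4.2}$$

*Then $T_f\Rightarrow N(0,1)$ under $H_f$.*

**Proof.** Under $H_f$ we have $S\le\|\Theta\|^2\sum_{i\in K}\|X_f'h_i\|^2=o(n_K^{1/2})$, so $\nu^{1/2}\rho\to0$ by (3.2). The ratio $\gamma/\nu=\{1-\nu/(n-r)\}^{-1}$ is positive and bounded for large $n$. Hence $\gamma^{1/2}\rho\to0$, and Theorem 4.1 applies. ∎

**Remark 4.1.** The statement in [8] assumes in addition that $\nu\to\infty$ and that $X_f'X_f/n$ converges to a positive definite matrix. The first assumption is automatic by Remark 3.1, and the second is not needed.

Theorem 4.1 also covers designs for which the first condition in (4.2) fails.

**Example 4.1** (pure error estimator). Suppose that there are $g>r$ distinct design points, each observed at least twice, and that every observation is predicted by the mean of its replicates. Let $Q$ be the orthogonal projection which subtracts the group means. Then $c_i^2h_i=-Q\delta_i$, so $V=Q$. Since $QH=0$, we obtain $\nu=n-g$, $\rho=(n-g)^{-1}$ and

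$$\gamma\rho^2=\frac1{n-g}+\frac1{g-r}.$$

Here $n-g\ge g$. For normal errors with $\Sigma$ nonsingular, Theorem 4.1 therefore gives $T_f\Rightarrow N(0,1)$ under $H_f$ whenever $g\to\infty$, whereas (4.2) requires $\liminf g/n>0$.
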